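# Capacity Thresholds for Marginal Strategies in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Stackelberg security games are often solved by a linear program over marginal strategies, followed by rounding. Rounding is expected to cost little when capacities are large. We determine how large they must be in four families of zero-sum air marshal (FAMS) games with nonnegative payoffs. In each family the flight constraints alone are integral. The remaining constraints are upper bounds of size at least $B$, and each assignment counts toward at most $\Delta$ of them. Put $\beta=\sqrt\Delta/\varepsilon$ if $\varepsilon^2\Delta\le1$, and $\beta=(1+\ln(\varepsilon^2\Delta))/\varepsilon^2$ otherwise. For small $\varepsilon$, the least $B$ that guarantees a $1-\varepsilon$ fraction of the marginal value is (1) $\Theta(\beta/\varepsilon)$ for round trips, (2) $\Theta(d\beta/\varepsilon)$ for runs of at most $d\ge3$ consecutive flights, (3) $2^{\Theta(1/\varepsilon)}\beta$ for connected sets of at most three flights in a forest of maximum degree three, and (4) infinite for totally unimodular systems with at most three flights per schedule. The lower bounds also hold for every polynomial-time approximation of the game value, unless P = NP.

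## 1 Introduction

In a Stackelberg security game, the defender commits to a distribution over exponentially many allocations. Sinha, Schlenker, Dmello and Tambe (2017) describe many such games in one model, adversarial randomized allocation (ARA). They solve a small linear program over marginal strategies, sample from its solution, and repair the sample. The program is exact when the constraints form a bi-hierarchy. For general FAMS games they give a ratio of $2^Ck$, where $k$ is the number of marshals and each flight shares a schedule with at most $C$ others.

They also observe that large, non-binary allocations are easier to round. Their guarantee for threat screening takes a bound on the rounding loss as an assumption. Large allocations arise in FAMS too, since an office of interchangeable marshals is a single constraint of large capacity. Quotas by airline, region or shift would add further large constraints that overlap one another.

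How much can any method gain from large capacities? We study the favorable case in which the flight constraints cause no loss by themselves, and we call the other constraints *budgets*. The answer depends on the overlap $\Delta$ of the budgets through

$$\beta(\varepsilon,\Delta)=\frac{g(\varepsilon^2\Delta)}{\varepsilon^2},\qquad g(t)=\begin{cases}\sqrt t,&t\le1,\\ 1+\ln t,&t\ge1.\end{cases}$$

Assume nonnegative payoffs, no lower quotas, and $\varepsilon$ below an absolute constant. The budget size needed to keep the loss within $\varepsilon$ is as follows.

| Schedules | Budget size |
|---|---|
| Round trips | $\Theta(\beta/\varepsilon)$ |
| At most $d\ge3$ consecutive flights on a line | $\Theta(d\beta/\varepsilon)$ |
| At most 3 connected flights in a forest of maximum degree 3 | $2^{\Theta(1/\varepsilon)}\beta$ |
| At most 3 flights, totally unimodular | no size suffices |

Our *first contribution* is one construction that gives all four lower bounds. The required size is a product of two factors, one from the overlap of the budgets and one from the shape of the schedules. For round trips, overlap raises the requirement from order $\varepsilon^{-2}$ to order $\varepsilon^{-3}$ and beyond. On trees the worst loss decays only as $1/\log B$, even with disjoint offices.

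Our *second contribution* is that these bounds are computational. Below them, it is NP-hard to tell whether the marginal value can be attained or a $2\varepsilon$ fraction must be lost. Hence no stronger polynomial-time relaxation can replace the marginal program there, unless P = NP.

Our *third contribution* is a rounding theorem that matches the first three rows for every $\Delta$. The first row extends to any bi-hierarchy. The rounding runs in polynomial time in the real-RAM model when $\varepsilon^2\Delta\le1$. For larger overlap we prove that the rounded strategy exists, which suffices to approximate the game value. The Appendix contains the complete proofs.

## 2 Related Work

Korzhyk, Conitzer and Parr (2010) proved NP-hardness for schedules of size two with heterogeneous resources. Xu (2016) related equilibrium computation to the defender's best response, and Sinha et al. (2017) added inapproximability results. None of these bounds is a function of capacity.

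Budish et al. (2013) proved that bi-hierarchical constraints are implementable. Akbarpour and Nikzad (2020) approximately satisfy additional constraints that lie in the deepest level of a bi-hierarchy. Our budgets may cross both hierarchies arbitrarily and must hold in every outcome.

The closest results concern matchings with side constraints. Arora, Frieze and Kaplan (2002) round by breaking long alternating cycles. Chekuri, Vondrák and Zenklusen (2011) keep a $1-\varepsilon$ fraction of every marginal, with Chernoff bounds whose exponent is weakened by a factor of order $\varepsilon$. Bansal (2019) obtains a similar guarantee and notes that a single cycle rules out concentration without loss. Such tail bounds make the $\Delta$ budgets containing an assignment unlikely to overflow once $B$ has order $\varepsilon^{-3}\log(\Delta/\varepsilon)$. We show that this order is necessary when $\Delta\ge\varepsilon^{-3}$, and we find the correct order for all smaller $\Delta$. A recent preprint (arXiv:2612.47190) meets covering requirements on disjoint color classes up to an additive logarithmic error.

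We use several existing ideas. Combining set splitting with Hadamard matrices is due to Charikar, Newman and Nikolov (2011). Rounding one binary digit at a time follows Lovász, Spencer and Vesztergombi (1986). Cutting at a random offset is the shifting technique (Baker 1994), whose exponential cost on trees is studied by Dvořák and Sereni (2020). Our balancing lemma is derived from the solution of the Komlós conjecture by Guo, Fang and Lu (2026a), using Fisher information as Smirnov and Vershynin (2026) do. It sharpens a bound of Harvey (2013).

## 3 Model and Notation

**Allocations.** An ARA game has a finite set of *cells*, the entries of its allocation matrix. An assignment constraint has the form $x[S]:=\sum_{e\in S}x_e\le N_S$, where $N_S$ is a nonnegative integer. We do not allow lower quotas. A *marginal strategy* is a vector $x\ge0$ that satisfies all constraints, and a *pure strategy* is an integral one. A vector is *implementable* if it is a convex combination of pure strategies. A nonnegative vector below an implementable one is implementable, because allocated units can be discarded at random.

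**Payoffs.** The coverage $c_t$ of target $t$ is linear in $x$ with nonnegative coefficients. An attack on $t$ gives the defender $c_tU^t_s+(1-c_t)U^t_u$, where $0\le U^t_u\le U^t_s$, and the game is zero-sum. Let OPT and LP be the max-min values over implementable and marginal strategies. If $(1-\varepsilon)x$ is implementable for every marginal $x$, then

$$(1-\varepsilon)\mathrm{LP}\le \mathrm{OPT}\le \mathrm{LP}.$$

**Budgets.** We divide the constraints into *base constraints* and *budgets*. In a *$(B,\Delta)$-game*, each budget has $N_S\ge B$ and each cell lies in at most $\Delta$ budgets. A *hierarchy* is a family of constraints whose sets are pairwise nested or disjoint. A *bi-hierarchy* is a union of two hierarchies.

We write $\beta$ for $\beta(\varepsilon,\Delta)$. Since $g$ is increasing,

$$\beta(a\varepsilon,\Delta)\ge\beta(\varepsilon,\Delta)/a^2\qquad(a\ge1).\tag{1}$$

### FAMS

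The targets are flights, and a schedule is a nonempty set of flights. An *office* is a group of marshals with the same allowed schedules. Merging their rows changes neither OPT nor LP, so a cell is an office together with one of its schedules. The base constraints allow at most one marshal per flight. A *packing* is a set of cells with pairwise disjoint schedules.

Each office is a budget, so ordinary FAMS has $\Delta=1$. Additional quotas give larger $\Delta$. We consider four families.

- **Round trips.** Each flight is outbound or inbound, and each schedule has one flight of each kind.
- **Lines.** The flights are ordered, and each schedule consists of at most $d$ consecutive flights, where $d\ge3$.
- **Trees.** The flights are the nodes of a forest of maximum degree three. Each schedule is connected and has at most three flights.
- **Unimodular.** Each schedule has at most three flights, and the flight–schedule matrix is totally unimodular.

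In every family the base constraints define an integral polytope. For round trips and lines the matrix is totally unimodular. For trees the base constraints are the clique constraints of a chordal, hence perfect, graph (Schrijver 2003, Chapters 65–66).

## 4 Computation Complexity

Our main result bounds the marginal program and all other efficient algorithms at once.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Fix $0<\varepsilon\le\varepsilon_0$, an integer $\Delta\ge1$, one of the four families, and a number $B$ with*

- *$B\le c\beta/\varepsilon$ for round trips,*
- *$B\le cd\beta/\varepsilon$ for lines,*
- *$B\le2^{c/\varepsilon}\beta$ for trees,*
- *$B$ arbitrary for the unimodular family.*

*Consider the $(B,\Delta)$-games of the family in which $\mathrm{LP}=1$ and every flight has $U_s=1$ and $U_u=0$. Some such game has $\mathrm{OPT}\le1-2\varepsilon$. Among these games, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1-2\varepsilon$.*

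The schedules enter the proof only through a gadget in which one binary decision controls many assignments.

**Definition 1.** An *$(r,L)$-switch* is a set of flights whose schedules form two classes $P^+$ and $P^-$, each of which partitions the flights. In each class, $3r$ schedules are designated as *ports*. The switch also has a probability distribution $\mu$ on its flights, with the following property. If a packing uses $p$ positive and $q$ negative ports and leaves $\mu$-mass $\lambda$ uncovered, then

$$p+q\ge3r(1-4\lambda),\qquad |p-q|\ge3r(1-L\lambda).\tag{2}$$

**Proposition 1.** *The families contain the following switches.*

1. *Round trips: $(r,3r)$ for every $r\ge1$.*
2. *Lines: $(a(d-2),12a)$ for every $a\ge1$.*
3. *Trees: $(2^{\ell-3},4(\ell+1))$ for every $\ell\ge3$.*
4. *Unimodular: $(2^j,34)$ for every $j\ge0$.*

**Proposition 2.** *There are absolute constants $\gamma,c_1>0$ such that the following holds. Let $0<\varepsilon\le\gamma/384$, and suppose one of the four families contains an $(r,L)$-switch with $L\le\gamma/(24\varepsilon)$. Then both conclusions of Theorem 1 hold in that family for all $B\le c_1r\beta$.*

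*Proof sketch.* We connect many switches to budgets according to a sign matrix of large discrepancy. We then pad each budget with isolated schedules that also need coverage. The marginal program sets every switch halfway and covers everything. A pure strategy must either break switches, which exposes their flights, or keep them nearly intact and unbalance a budget. In the second case it must abandon ports or isolated schedules. The attacker randomizes between these weaknesses. ∎

Theorem 1 follows by choosing a large switch with $L\le\gamma/(24\varepsilon)$. For small $\varepsilon$, Proposition 1 gives $r=\Omega(1/\varepsilon)$, $r=\Omega(d/\varepsilon)$, $r=2^{\Omega(1/\varepsilon)}$ and unbounded $r$, respectively.

## 5 Approximation Approach

We first round in an abstract setting and then specialize to FAMS. The base constraints form one or two hierarchies. The budgets may be weighted:

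$$\sum_ea_{Se}x_e\le1\ \text{ for each } S,\qquad 0\le a_{Se}\le b,\qquad \sum_Sa_{Se}\le b\Delta\ \text{ for each } e.\tag{3}$$

A $(B,\Delta)$-game has this form with $b=1/B$. Algorithm 1 removes one binary digit at a time, and it protects the budgets with the following lemma.

**Lemma 1.** *Let $V$ be a real matrix whose rows have squared Euclidean norm at most $R$ and whose columns have squared Euclidean norm at most $D$. If $\tau>0$ and*

$$\tau^2e^{\tau^2/(320R)}\ge1500D,$$

*then $\|Vs\|_\infty<\tau$ for some vector $s$ of signs.*

> **Algorithm 1: Cut and balance.** The input is a marginal strategy $x$. Put $\delta=\varepsilon/3$, $\delta_i=\delta2^{-i/4}/6$ and $L_i=\lceil1/\delta_i\rceil$.
>
> Round $(1-\delta)x$ down to a vector $y$ of multiples of $2^{-m}$, with $m$ large enough that $y\ge(1-\delta)^2x$. Then, for $i=m,\dots,1$:
>
> 1. Call a cell *odd* if $2^iy_e$ is odd. Separately in each hierarchy, visit the sets in order of increasing size. In each set, pair its unpaired odd cells until at most one is left.
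> 2. The pairs link the odd cells into paths and even cycles. Give the cells of each component alternating signs $\omega_e$.
> 3. If there are two hierarchies, number the cells along each component. *Cut* those whose number is congruent to a uniformly random residue modulo $L_i$.
> 4. Call the components of the uncut odd cells *pieces*. Apply Lemma 1 with $\tau=\delta_i$ to the matrix $V_{S,Z}=2^{-i}\sum_{e\in Z}\omega_ea_{Se}$, obtaining a sign $s_Z$ for each piece $Z$. Negate all these signs with probability $1/2$.
> 5. Subtract $2^{-i}$ from each cut cell. Add $2^{-i}s_Z\omega_e$ to each cell $e$ of each piece $Z$.
>
> Output $y$.

**Theorem 2.** *Let $0<\varepsilon<1$ and $K_0=10^7$, and let the budgets satisfy (3). Suppose the base constraints form one hierarchy and $1/b\ge K_0\beta$, or they form a bi-hierarchy and $1/b\ge K_0\beta/\varepsilon$. Then Algorithm 1 always outputs a pure strategy, and its expectation is at least $(1-\varepsilon)x$.*

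### FAMS

Round trips form a bi-hierarchy. For lines and trees, we first divide the flights into small blocks. Choosing one packing per block is then a problem with a single hierarchy.

**Theorem 3.** *There is an absolute constant $K$ such that the following holds for $0<\varepsilon<1$. In a $(B,\Delta)$-game, $(1-\varepsilon)x$ is implementable for every marginal strategy $x$, provided that*

- *$B\ge K\beta/\varepsilon$ for round trips, or for any bi-hierarchical base constraints,*
- *$B\ge Kd\beta/\varepsilon$ for lines,*
- *$B\ge2^{K/\varepsilon}\beta$ for trees.*

*In these cases $\mathrm{OPT}\ge(1-\varepsilon)\mathrm{LP}$.*

When $\varepsilon^2\Delta\le1$, the proof needs Lemma 1 only for $\tau$ a large constant multiple of $\sqrt D$. Guo, Fang and Lu (2026b) find such signs in polynomial time in the unit-cost real-RAM model. With larger constants, our construction is therefore a polynomial-time sampler in that range and model.

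## 6 Conclusion

For three families of schedules we determined how large the budgets must be for the marginal program to be nearly exact. In a fourth family no size is enough. Unless P = NP, no efficient algorithm approximates the value equally well with substantially smaller budgets. Integrality of the flight constraints therefore says little about the cost of rounding, which depends on how cheaply the schedules can be separated into small independent pieces.

Our constants are not optimized and give no useful estimate at deployed sizes. We have not treated lower quotas, or efficient sampling at the optimal threshold when $\varepsilon^2\Delta>1$.

## References

*Achieving fairness with hard constraints in scheduling, matching, and matroid intersection.* arXiv:2612.47190.

Akbarpour, M., and Nikzad, A. 2020. Approximate random allocation mechanisms. *Review of Economic Studies* 87.

Arora, S.; Frieze, A.; and Kaplan, H. 2002. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming* 92.

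Baker, B. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41.

Bansal, N. 2019. On a generalization of iterated and randomized rounding. In *STOC*.

Brascamp, H., and Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Budish, E.; Che, Y.-K.; Kojima, F.; and Milgrom, P. 2013. Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103.

Charikar, M.; Newman, A.; and Nikolov, A. 2011. Tight hardness results for minimizing discrepancy. In *SODA*.

Chekuri, C.; Vondrák, J.; and Zenklusen, R. 2011. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*.

Dvořák, Z., and Sereni, J.-S. 2020. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics* 27.

Guo, S.; Fang, E. X.; and Lu, J. 2026a. Vector balancing via directional total variation. arXiv:2609.11189.

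Guo, S.; Fang, E. X.; and Lu, J. 2026b. Vector balancing in polynomial time. arXiv:2609.23540.

Guruswami, V. 2004. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38.

Harvey, N. 2013. A note on the discrepancy of matrices with bounded row and column sums. arXiv:1307.2159.

Korzhyk, D.; Conitzer, V.; and Parr, R. 2010. Complexity of computing optimal Stackelberg strategies in security resource allocation games. In *AAAI*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces.* Springer.

Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7.

Marcus, A.; Spielman, D.; and Srivastava, N. 2015. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182.

Schrijver, A. 2003. *Combinatorial Optimization.* Springer.

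Sinha, A.; Schlenker, A.; Dmello, D.; and Tambe, M. 2017. Practical scalability for Stackelberg security games. arXiv:1711.04208.

Smirnov, G., and Vershynin, R. 2026. Discrepancy and Fisher information. Preprint.

Spielman, D., and Zhang, P. 2022. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.

Xu, H. 2016. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. In *EC*.

## Appendix

### Sign matrices

**Lemma 2.** *There is an absolute constant $c_0>0$ such that the following holds. For $0<\eta\le1/4$ and an integer $\Delta\ge1$, there are a number $\theta\ge\eta$ and a $\pm1$ matrix $A$, with at most $\Delta$ rows and $h$ columns, such that*

$$\|Az\|_\infty\ge\theta\|z\|_1\ \text{ for all }z\in\mathbb R^h,\qquad \theta h\ge c_0\,\eta\,\beta(\eta,\Delta).$$

*Proof.* First suppose $\eta^2\Delta\le64$. Let $h$ be the largest power of two not exceeding $\min(\Delta,\eta^{-2})$, and let $A$ be a Hadamard matrix of order $h$. Then $\|Az\|_\infty\ge\|z\|_2\ge\|z\|_1/\sqrt h$. Take $\theta=h^{-1/2}\ge\eta$. We get $\theta h\ge\min(\sqrt\Delta,1/\eta)/\sqrt2$, which is within a constant factor of $\eta\beta(\eta,\Delta)$.

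Now suppose $\eta^2\Delta>64$. Put $n=\lfloor1/(16\eta^2)\rfloor\ge1/(32\eta^2)$ and $N=64n$. We use the standard random embedding of $\ell_2$ into $\ell_1$. Draw independent uniform vectors $a_1,\dots,a_N\in\{\pm1\}^n$. For a unit vector $z$, the variable $\langle a_1,z\rangle$ has second moment 1 and fourth moment at most 3. Hence $\mathbb E|\langle a_1,z\rangle|\ge1/\sqrt3$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991) give

$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle a_1,z\rangle|-\frac1N\sum_i|\langle a_i,z\rangle|\Big)\le\frac2N\,\mathbb E\Big\|\sum_ia_i\Big\|_2\le2\sqrt{n/N}=\frac14 .$$

So some choice of the $a_i$ has $\frac1N\sum_i|\langle a_i,z\rangle|\ge\|z\|_2/4\ge\|z\|_1/(4\sqrt n)$ for all $z$.

Let $q=\lfloor\log_2(\eta^2\Delta/4)\rfloor\ge4$. The rows of $A$ are the concatenations $(\sigma_1a_i,\dots,\sigma_qa_i)$, for $i\le N$ and $\sigma\in\{\pm1\}^q$. There are $N2^q\le\Delta$ rows and $h=qn$ columns. For $z=(z_1,\dots,z_q)$, averaging over $i$ gives

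$$\|Az\|_\infty=\max_i\sum_{l\le q}|\langle a_i,z_l\rangle|\ge\frac{\|z\|_1}{4\sqrt n}.$$

Take $\theta=1/(4\sqrt n)\ge\eta$. Then $\theta h=q\sqrt n/4=\Omega\big((1+\ln(\eta^2\Delta))/\eta\big)$. ∎

### Proofs

**Proof of Proposition 1.**

*Round trips.* Arrange $6r$ flights in a cycle, alternately outbound and inbound. The schedules are the adjacent pairs, $P^\pm$ are the two perfect matchings, and every schedule is a port. Let $\mu$ be uniform, so that $p+q=3r(1-\lambda)$. If $\lambda=0$, then $|p-q|=3r$. Otherwise $\lambda\ge1/(3r)$, and the second inequality in (2) is trivial.

*Lines.* Take runs $J_1,\dots,J_{6a}$ of $d$ flights each. Consecutive runs share one end flight, called a *joint*. Add a singleton schedule on every flight that is not a joint. The class $P^+$ consists of the odd runs and the singletons on the flights they miss. The class $P^-$ is defined likewise from the even runs. The ports are the singletons on the $d-2$ interior flights of each run, so $r=a(d-2)$. Let $\mu$ put half its mass uniformly on the $6r$ interior flights and half uniformly on the joints.

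A packing uses at most $3a$ runs, so it leaves at least $3r-p-q$ interior flights uncovered. Each has mass $1/(12r)$, which gives the first inequality in (2). If every joint is covered, the runs in use are exactly the odd ones or exactly the even ones. Then $pq=0$, and the second inequality follows from the first. Otherwise $\lambda>1/(12a)$, and it is trivial.

*Trees.* Take a complete binary tree of depth $\ell-1$ and attach one new child to each leaf. For each node $v$, let the schedule $K_v$ consist of $v$ and its children. Add a singleton $K_*$ on the root, regarded as having depth $-1$. Divide the schedules into $P^\pm$ by parity of depth. Every flight then lies in exactly one schedule of each class.

Choose a set $Y$ of $3r$ of the $2^{\ell-1}$ leaves, where $r=2^{\ell-3}$. The ports are the two schedules containing each leaf of $Y$. To sample from $\mu$, choose $z\in Y$ uniformly. With probability $1/2$ return $z$, and otherwise return a uniform node of the path from the root to $z$.

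At most a $2\lambda$ fraction of $Y$ is uncovered, which gives the first inequality. Call $z$ *clean* if its whole path is covered. At most a $2(\ell+1)\lambda$ fraction of $Y$ is not clean. Used and unused schedules alternate along a clean path. Thus every clean leaf uses a port from the class that covers the root. Every other leaf uses at most one port, so $|p-q|\ge3r(1-4(\ell+1)\lambda)$.

*Unimodular.* Marcus, Spielman and Srivastava (2015) show that repeated 2-lifts of $K_{3,3}$ yield cubic bipartite graphs with $3r=3\cdot2^j$ vertices per side and all nontrivial eigenvalues at most $2\sqrt2$ in absolute value. Let the flights be the edges, and let the schedules be the stars of the vertices. The classes $P^\pm$ are the two sides, all schedules are ports, and $\mu$ is uniform. The incidence matrix of a bipartite graph is totally unimodular.

Put $u=p/(3r)$ and $v=q/(3r)$, so that $u+v=1-\lambda$. A packing is an independent set, so the expander mixing lemma gives

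$$uv\le\tfrac89(1-u)(1-v)=\tfrac89(\lambda+uv).$$

Thus $uv\le8\lambda$, and $|u-v|\ge(u-v)^2\ge(1-\lambda)^2-32\lambda\ge1-34\lambda$. ∎

**Proof of Proposition 2.**

*The source problem.* A signing of variables *balances* a set if the signs in the set sum to zero. Consider systems of four-element sets in which each variable occurs at most three times. For some absolute $\gamma_0\in(0,1]$, it is NP-hard to distinguish systems that can be balanced completely from those in which every signing leaves a $\gamma_0$ fraction of the sets unbalanced (Spielman and Zhang 2022, Lemma 3.2, building on Guruswami 2004).

Discard unused variables and take two copies of the system. For each variable $v$ with copy $v'$, add the set $\{v,v'\}$ repeatedly until both occur exactly three times. A balanced signing extends by giving $v'$ the sign opposite to $v$. Put $\gamma=\gamma_0/4$. We now have $n$ variables, each in exactly three sets of size two or four, and it is NP-hard to distinguish two cases:

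- **Yes:** some signing balances every set.
- **No:** every signing leaves at least $\gamma n$ sets unbalanced.

The six edges of $K_4$ form a No instance, which supplies the unconditional example.

*The game.* Put $\eta=96\varepsilon/\gamma\le1/4$, and take $A,\theta,h$ from Lemma 2. Let $W=\lfloor\theta hr/\eta\rfloor$. Since $\theta\ge\eta$, Lemma 2 and (1) give

$$W\ge hr,\qquad W\ge\tfrac12c_0r\beta(\eta,\Delta)\ge c_1r\beta(\varepsilon,\Delta)$$

for an absolute constant $c_1>0$.

For each variable $v$ and column $j$, create a copy $(v,j)$ of the switch. Split its ports of each sign into three groups of size $r$, one for each set $Q$ containing $v$. For each set $Q$ and sign $\sigma$, create a *pool* $(Q,\sigma)$ of $W$ isolated schedules on fresh flights. All four families permit disjoint unions and isolated schedules.

For each $Q$, row $i$ and sign $\sigma$, create a budget with bound $W+|Q|hr/2$. It contains the pool $(Q,\sigma)$. For every $v\in Q$ and every $j$, it also contains the group of sign $\sigma A_{ij}$ that the switch $(v,j)$ reserves for $Q$.

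Each port and each pool schedule lies in exactly one budget per row. The budgets of the first row can therefore serve as offices. Put all remaining schedules in one further office, of size at least $W$ and large enough never to bind. This is a $(W,\Delta)$-game, and hence a $(B,\Delta)$-game. For fixed parameters it is built in polynomial time.

Assigning $1/2$ to every switch schedule and $1$ to every pool schedule satisfies all budgets and covers all flights. Hence $\mathrm{LP}=1$.

*Yes case.* Given a balanced signing $s$, use the class $P^{s_v}$ in every switch $(v,j)$, and use all pools. For each $j$, exactly half of the variables of $Q$ have sign $\sigma A_{ij}$. So every budget holds, and $\mathrm{OPT}=1$.

*No case.* Fix a pure strategy. Let $\lambda_{vj}$ be its uncovered mass in switch $(v,j)$, and let $\bar\lambda$ be the average of these masses. Let $\pi$ be the fraction of pool schedules that it leaves unused. We show that

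$$\bar\lambda+\pi\ge4\varepsilon.\tag{4}$$

Let $p_{vjQ}$ and $q_{vjQ}$ count the used positive and negative ports of $(v,j)$ reserved for $Q$. Let $p_{vj}$ and $q_{vj}$ be their totals over $Q$. Let $s_{vj}\in\{\pm1\}$ be the sign of $p_{vj}-q_{vj}$, with ties broken arbitrarily. Since $|p_{vjQ}-q_{vjQ}|\le r$, the second inequality in (2) gives

$$\sum_{Q\ni v}|p_{vjQ}-q_{vjQ}-rs_{vj}|=3r-|p_{vj}-q_{vj}|\le3rL\lambda_{vj}.$$

Define $z_Q\in\mathbb R^h$ by $z_{Qj}=\sum_{v\in Q}(p_{vjQ}-q_{vjQ})$. For each $j$, the signing $(s_{vj})_v$ leaves at least $\gamma n$ sets unbalanced. Therefore

$$\sum_Q\|z_Q\|_1\ge nhr(\gamma-3L\bar\lambda).\tag{5}$$

Let $t_Q$ be the number of used ports reserved for $Q$, and let $u_Q$ be the number of unused schedules in its two pools. The budget $(Q,i,\sigma)$ contains exactly $(t_Q+\sigma(Az_Q)_i)/2$ used ports and at least $W-u_Q$ used pool schedules. Since all these budgets hold,

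$$\theta\|z_Q\|_1\le\|Az_Q\|_\infty\le2u_Q+|Q|hr-t_Q.\tag{6}$$

We sum (6) over $Q$. We have $\sum_Q|Q|=3n$, and the first inequality in (2) gives $\sum_Qt_Q\ge3nhr(1-4\bar\lambda)$. There are at most $3n/2$ sets, so $\sum_Qu_Q\le3nW\pi$. Using (5), dividing by $n$, and recalling that $hr\le W\le\theta hr/\eta$, we obtain

$$\theta hr(\gamma-3L\bar\lambda)\le6W\pi+12hr\bar\lambda\le\frac{12\theta hr}{\eta}(\pi+\bar\lambda).$$

If $\bar\lambda\ge\gamma/(6L)$, then (4) follows from $L\le\gamma/(24\varepsilon)$. Otherwise the last display gives $\pi+\bar\lambda\ge\gamma\eta/24=4\varepsilon$.

Now let the attacker toss a fair coin. On heads, he picks a uniform switch and a flight from its distribution $\mu$. On tails, he picks a flight of a uniform pool schedule. By (4), he finds an uncovered flight with probability at least $2\varepsilon$ against every pure strategy. Hence $\mathrm{OPT}\le1-2\varepsilon$. ∎

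**Proof of Lemma 1.** We use the following case of Guo, Fang and Lu (2026a, Corollary 2.3).

> Let $\Omega$ be a nonempty bounded open convex set with $\Omega=-\Omega$. Suppose a $C^1$ probability density $\rho$ vanishes outside $\Omega$ and satisfies $\int|\partial_u\rho|\le\|u\|_2$ for all $u$. Then every finite family of vectors of Euclidean norm at most $1/3$ has a signed sum in $\Omega$.

We also use two standard facts (Brascamp and Lieb 1976). Marginals of log-concave functions are log-concave. If an even probability density is $e^{-\|y\|^2/(2\sigma^2)}$ times a log-concave function, then $\Pr(|\langle a,y\rangle|>t)\le2e^{-t^2/(2\sigma^2\|a\|^2)}$.

Discard zero rows, and write $V_i$ for row $i$. Let $\Omega=\{y:\|y\|_\infty<14,\ \|Vy\|_\infty<\tau\}$. Define $\chi(t)=1$ for $|t|\le\tau/2$, and $\chi(t)=\cos(\pi(|t|-\tau/2)/\tau)$ for $\tau/2\le|t|\le\tau$, and $\chi(t)=0$ otherwise. Let

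$$\rho(y)\propto\prod_j\cos^2(\pi y_j/28)\prod_i\chi^2(V_iy)$$

on $\Omega$, and let $\rho$ vanish elsewhere. Each factor is even and log-concave. The density has a Lipschitz gradient, and $\sqrt\rho$ is Lipschitz.

Write $\rho=e^{-\Psi}$ on $\Omega$, and let $F=\mathbb E_\rho[\nabla\Psi\nabla\Psi^{\mathsf T}]$. This matrix is finite because $\sqrt\rho$ is Lipschitz. It is positive definite because $\rho$ has compact support. By Cauchy–Schwarz,

$$\int|\partial_u\rho|\le\sqrt{u^{\mathsf T}Fu}.\tag{7}$$

Since $\int\partial_j^2\rho=0$, we have $F_{jj}=\mathbb E_\rho\,\partial_j^2\Psi$. That is,

$$F_{jj}=\frac{2\pi^2}{28^2}\,\mathbb E_\rho\frac1{\cos^2(\pi y_j/28)}+\frac{2\pi^2}{\tau^2}\sum_iV_{ij}^2\,\mathbb E_\rho\frac{\mathbf 1\{|V_iy|>\tau/2\}}{\chi^2(V_iy)}.$$

The density of $y_j$ has the form $k(t)\cos^2(\pi t/28)$ on $(-14,14)$. Here $k$ is even and log-concave, hence nonincreasing in $|t|$. Chebyshev's integral inequality gives $1=\int k\cos^2\ge\frac12\int k$. So the first expectation is at most 2, and the first term is less than $1/18$.

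For row $i$, let $\rho_i$ be the probability density obtained by omitting the factor $\chi^2(V_iy)$. Put $w=\Pr_{\rho_i}(|V_iy|>\tau/2)$. The $i$th expectation equals

$$\frac{\Pr_{\rho_i}(\tau/2<|V_iy|<\tau)}{\mathbb E_{\rho_i}\chi^2(V_iy)}.$$

The denominator is at least $1-w$. The numerator is at most $w$. It is also at most $1-w$, because $V_iy$ has an even log-concave density under $\rho_i$. Hence the ratio is at most $2w$.

The second derivative of $-\ln\cos^2(\pi t/28)$ exceeds $1/40$. The tail bound therefore applies to $\rho_i$ with $\sigma^2=40$, and gives $w\le2e^{-\tau^2/(320R)}$. Altogether,

$$F_{jj}\le\frac1{18}+\frac{8\pi^2D}{\tau^2e^{\tau^2/(320R)}}\le\frac1{18}+\frac{8\pi^2}{1500}<\frac19 .$$

Now change variables by $y\mapsto F^{1/2}y$. By (7), the transformed density satisfies the hypothesis of the quoted result on $F^{1/2}\Omega$. The vectors $F^{1/2}e_j$ have norm $\sqrt{F_{jj}}<1/3$. So $F^{1/2}s\in F^{1/2}\Omega$ for some sign vector $s$, which means $s\in\Omega$. ∎

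**Proof of Theorem 2.** Note that $\sum_{i\ge1}\delta_i<\delta$. We maintain three properties before round $i$:

- the entries of $y$ are nonnegative multiples of $2^{-i}$;
- all base constraints hold;
- every budget has load at most $1-\delta+\sum_{l>i}\delta_l\le1$.

They hold initially. Round $i$ changes each odd cell by $\pm2^{-i}$, so it preserves the first property.

*Base constraints.* The sum of two paired cells does not increase. Either they have opposite signs in the same piece, or one of them is cut. By the order of pairing, the odd cells of a base set $S$ consist of whole pairs and at most one further cell. If there is no further cell, $y[S]$ does not increase. If there is one, $y[S]$ is an odd multiple of $2^{-i}$, and so is at most $N_S-2^{-i}$. It then increases by at most $2^{-i}$.

*Budgets.* Let $k_i$ bound the size of a piece. With one hierarchy we take $k_i=2$. With two, a piece consists of at most two runs of fewer than $L_i$ consecutively numbered cells, so we take $k_i=2L_i\le4/\delta_i$.

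Put $M=2^{-i}k_ib$. The entries of $V$ have absolute value at most $M$, and its columns have $\ell_1$-norm at most $M\Delta$. Every odd cell has $y_e\ge2^{-i}$. So each row has $\ell_1$-norm at most the current load of its budget, which is at most 1. Lemma 1 therefore applies with $R=M$, $D=M^2\Delta$ and $\tau=\delta_i$, provided that $u=\delta_i^2/M$ satisfies

$$u^2e^{u/320}\ge1500\,\delta_i^2\Delta.\tag{8}$$

With one hierarchy, $u=\delta_i^22^i/(2b)\ge\varepsilon^2/(648b)$. With two, $u\ge\delta_i^32^i/(4b)\ge\varepsilon^3/(23328b)$. In both cases the hypothesis gives $u\ge320\,g(t)$, where $t=\varepsilon^2\Delta\ge\delta_i^2\Delta$. If $t\le1$, then $u^2\ge320^2t$. If $t>1$, then $u^2\ge320^2$ and $e^{u/320}\ge t$.Thus (8) holds, and the pieces change every load by less than $\delta_i$. Cut cells only lower the loads. The three properties persist, so the output is a pure strategy.

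*Marginals.* An odd cell is cut with probability at most $\delta_i$, and then loses $2^{-i}\le y_e$. If it is not cut, its change has mean zero. The expected output is therefore at least

$$(1-\delta)^2\prod_i(1-\delta_i)\,x\ge(1-3\delta)x=(1-\varepsilon)x.$$

Finally, if $t\le1$, the bound $u\ge320\sqrt t$ implies $\tau\ge320\sqrt D$, and this constant grows in proportion to $K_0$. This justifies the remark on running time in Section 5. ∎

**Proof of Theorem 3.** For a bi-hierarchy, apply Theorem 2 with $b=1/B$. For round trips, the outbound flight constraints are pairwise disjoint, as are the inbound ones, so they form a bi-hierarchy.

For the other two families, we partition the flights at random into blocks of at most $r$ flights. Each schedule will be split with probability at most $\varepsilon/2$.

- For lines, use blocks of $r=\lceil2d/\varepsilon\rceil$ consecutive flights, with a uniform offset. A schedule contains fewer than $d$ adjacent pairs, each separated with probability $1/r$.
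- For trees, root each component and put $\ell=\lceil4/\varepsilon\rceil$. Remove the edges whose depth is congruent to a uniform residue modulo $\ell$. A schedule contains at most two edges, and each block has at most $r=3^\ell$ flights.

Fix the partition, and let $x'$ be $x$ with all cells of split schedules set to zero. The flight constraints are integral. Hence the restriction of $x'$ to a block is a convex combination $\sum_Jz_J\mathbf 1_J$ of packings $J$ in that block.

Treat these packings as new cells, with one base constraint $\sum_Jz_J\le1$ per block. These constraints form a single hierarchy. Give $J$ the weight $a_{SJ}=|J\cap S|/N_S$ in budget $S$. Since $|J|\le r$, the vector $z$ satisfies (3) with $b=r/B$.

By (1), $\beta(\varepsilon/2,\Delta)\le4\beta$. So if $B\ge4K_0r\beta$, Theorem 2 implements $(1-\varepsilon/2)z$, and hence $(1-\varepsilon/2)x'$. Averaging over the partition gives expectation at least $(1-\varepsilon/2)^2x\ge(1-\varepsilon)x$. Substituting the two values of $r$ gives the stated bounds. ∎
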